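\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]

\newcommand{\UE}[1]{#1^{\mathrm{UE}}}
\newcommand{\CD}[1]{#1^{\mathrm{C}}}
\newcommand{\FD}[1]{#1^{\mathrm{F}}}
\newcommand{\ClN}{\mathcal{N}}
\newcommand{\ClL}{\mathcal{L}}
\newcommand{\ClT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Queue Replacement Theorem\\ for Dynamic User Equilibrium\\ with Route and Departure Time Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short proof of the theorem of Sakai, Akamatsu and Satsukawa that constructs a dynamic user equilibrium (DUE) in a many-to-one network from the solution of a linear program (LP).
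The proof rests on one identity, obtained by differentiating complementary slackness, which expresses the equilibrium demand flow of an origin through its LP demand flow and the growth of the queues on its outgoing links.
The same differentiation gives a direct proof of their test for the generalized queue replacement principle.
The construction was proposed for a unique LP flow.
An example shows that uniqueness does not follow from the other hypotheses and cannot be dropped.

\medskip\noindent
\textit{Keywords:} dynamic user equilibrium; route and departure time choice; queue replacement principle; complementary slackness
\end{abstract}

\section{Introduction}
In a dynamic user equilibrium (DUE) with route and departure time choice, users trade queueing delay against the cost of arriving early or late.
The equilibrium is hard to find in a network, because each queue changes the times at which users meet the other queues.
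It is therefore useful to know when a linear program (LP) already determines the queues.

For one bottleneck, it has been known since \citet{Vickrey1969} that the equilibrium queueing delay equals the toll that removes the queue, and \citet{Iryo2007} obtained the equilibrium from an LP.
This correspondence, the \textit{queue replacement principle}, was established for corridors by \citet{Fu2022} and extended to heterogeneous commuters by \citet{Sakai2024,Sakai2026}.
In these models each origin has a single route.

\citet{Sakai2025} allowed route choice in many-to-one networks and formulated the \textit{generalized queue replacement principle} (GQRP).
Their Theorem~3.1 tests the GQRP by a second LP.
Their Theorem~3.2, which we call the queue replacement theorem, establishes the GQRP under a bound on the slope of the schedule delay cost and gives the equilibrium flows in closed form.
Its proof rewrites the DUE problem as a quadratic program, reduces that program to the second LP, checks feasibility through cases and subcases, and evaluates the objective function.
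We know of no other proof.

This study proves the theorem by direct substitution into the equilibrium conditions.
The main tool is the identity
\[
  \UE{q}_i=(1+\dot s)\,\CD{q}_i+\sum_j\mu_{ij}\dot w_{ij},
\]
where $\CD{q}_i$ and $\UE{q}_i$ are the demand flows of origin $i$ in the LP and in the constructed state, $s$ is the schedule delay cost, and $\mu_{ij}$ and $w_{ij}$ are the capacities and queueing delays.
Read at a single time, the identity shows that the construction creates no users at unused arrival times.
Integrated over time, it reduces demand conservation to $\int\dot s\,\CD{q}_i\dd t=0$.

The model and the flow formula are those of \citet{Sakai2025}, and Lemma~\ref{lem:compare} below adapts the route-tracing idea of their Appendix~A.1.
None of their results is assumed.
Differentiating tight equilibrium conditions is a familiar device from the theory of thin flows \citep{Koch2011,Cominetti2015}.
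What we add is the identity, the short verification that it permits, and an averaging argument for demand conservation.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:approach} derives the identity and states both theorems under their original numbers.
Section~\ref{sec:discussion} compares the proofs and discusses two premises of the original theorem, a unique LP flow and a period that contains the whole peak.
Section~\ref{sec:examples} shows that neither can be removed, and Section~\ref{sec:conclusion} concludes.
The proofs are completed in the appendix.

\section{Model}
\label{sec:model}
\subsection{Network and user}
A finite directed network has a set $\ClN$ of origins, one destination $d$, and a set $\ClL$ of links.
Every origin has a route to $d$, and links leaving $d$ are discarded.
Link $(i,j)$ has a free flow travel time $c_{ij}\ge0$ and a point-queue bottleneck of capacity $\mu_{ij}>0$.
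Origin $i$ has demand $Q_i\ge0$.

Users reach $d$ during a period $\ClT=[t^-,t^+]$, and arrival at time $t$ has schedule delay cost $s(t)$.
The function $s$ is convex, vanishes at the common preferred arrival time, and has finite slopes with $\dot s>-1$.
In particular, it is Lipschitz continuous on $\ClT$.

\subsection{Dynamic user equilibrium}
All variables are indexed by the destination arrival time $t$ \citep{Akamatsu2015}, and a dot denotes $\mathrm{d}/\mathrm{d}t$.
The unknowns are the demand flows $q_i(t)$, the link flows $y_{ij}(t)$, the queueing delays $w_{ij}(t)$, the earliest travel times $\pi_i(t)$, and the equilibrium costs $\rho_i$.
As in \citet[Section~2.2]{Sakai2025}, $\pi_i(t)$ is the shortest distance from $i$ to $d$ for the link lengths $c_{ij}+w_{ij}(t)$, so that $\pi_d=0$.
We usually omit $t$, and we abbreviate
\[
  \sigma_i\equiv\pi_i+s-\rho_i,\qquad
  \lambda_{ij}\equiv c_{ij}+w_{ij}+\pi_j-\pi_i,\qquad
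  \theta_{ij}\equiv1+\dot w_{ij}-\dot\pi_i .
\]
The linear complementarity problem \texttt{[DUE-LCP]} asks for nonnegative unknowns such that, for all $i\in\ClN$ and $(i,j)\in\ClL$,
\begin{align}
  &\text{(i) demand conservation:} && \textstyle\int_{\ClT}q_i\dd t=Q_i, \label{eq:demand}\\
  &\text{(ii) flow conservation:} && \textstyle q_i=\sum_j y_{ij}-\sum_k y_{ki}, \label{eq:flow}\\
  &\text{(iii) queueing:} && 0\le\mu_{ij}\theta_{ij}-y_{ij}\perp w_{ij}\ge0, \label{eq:queue}\\
  &\text{(iv) consistency:} && \dot\pi_i\le1, \label{eq:consistency}\\
  &\text{(v) route choice:} && 0\le\lambda_{ij}\perp y_{ij}\ge0, \label{eq:route}\\
  &\text{(vi) departure time choice:} && 0\le\sigma_i\perp q_i\ge0. \label{eq:time}
\end{align}
Here $a\perp b$ means $ab=0$.
Flows are measurable and delays are absolutely continuous.
Since $s$ and $w$ may have kinks, the conditions are required for almost every $t$, and flows that agree almost everywhere are identified.

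\section{Queue Replacement Approach}
\label{sec:approach}
The approach has two steps.
The first takes a cost pattern from an LP, and the second looks for flows that turn this cost pattern into an equilibrium.

\subsection{Cost determination step}
The problem \texttt{[COST-LCP]} consists of \eqref{eq:demand}, \eqref{eq:flow}, \eqref{eq:route}, \eqref{eq:time} and
\begin{align}
  0\le\mu_{ij}-y_{ij}\perp w_{ij}\ge0. \label{eq:capacity}
\end{align}
It contains no derivatives and is imposed at every $t\in\ClT$.
We fix a solution $[\CD{q},\CD{y},w,\pi,\rho]$ and call it the \textit{candidate}.
From now on, $w,\pi,\rho,\sigma,\lambda,\theta$ refer to the candidate.

The candidate flow solves
\[
  \texttt{[COST-LP-P]}\quad
  \min_{q,y\ge0}\ Z^{\mathrm P}(q,y)\equiv\int_{\ClT}\Bigl(s\sum_i q_i+\sum_{ij}c_{ij}y_{ij}\Bigr)\dd t
  \quad\text{s.t. \eqref{eq:demand}, \eqref{eq:flow}, } y\le\mu .
\]
This is weak duality.
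Indeed, \eqref{eq:demand} and \eqref{eq:flow} give
\begin{align}
  Z^{\mathrm P}(q,y)-\sum_i\rho_iQ_i
  =\int_{\ClT}\Bigl(\sum_i\sigma_iq_i+\sum_{ij}(\lambda_{ij}-w_{ij})y_{ij}\Bigr)\dd t, \label{eq:duality}
\end{align}
and $(\CD{q},\CD{y})$ minimizes the last integrand over $q\ge0$ and $0\le y\le\mu$.

The complementarity conditions of the candidate can be differentiated in the cost variables, however irregular the flows are.
\begin{lem}
\label{lem:diff}
At every interior time at which $s$, $w$ and $\pi$ are differentiable,
\begin{align}
  \dot\pi_i\,\CD{q}_i=-\dot s\,\CD{q}_i,
  \qquad
  (\dot\pi_i-\dot\pi_j)\,\CD{y}_{ij}=\dot w_{ij}\,\CD{y}_{ij}=\dot w_{ij}\,\mu_{ij}. \label{eq:diff}
\end{align}
In particular,
\begin{align}
  \theta_{ij}=1-\dot\pi_j\quad\text{if }\CD{y}_{ij}>0,
  \qquad
  \theta_{ij}=1-\dot\pi_i\quad\text{if }\CD{y}_{ij}=0. \label{eq:theta}
\end{align}
\end{lem}
\begin{proof}
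A zero of a nonnegative function is a minimum, so the derivative vanishes there.
Hence \eqref{eq:time}, \eqref{eq:route} and \eqref{eq:capacity} give
$\dot\sigma_i\CD{q}_i=\dot\lambda_{ij}\CD{y}_{ij}=\dot w_{ij}(\mu_{ij}-\CD{y}_{ij})=0$, which is \eqref{eq:diff}.
Thus $\dot w_{ij}$ equals $\dot\pi_i-\dot\pi_j$ if $\CD{y}_{ij}>0$ and equals $0$ otherwise, which is \eqref{eq:theta}.
\end{proof}

\subsection{Flow determination step}
\subsubsection{Generalized queue replacement principle and its verification}
\begin{dfn}
The GQRP holds if \texttt{[DUE-LCP]} has a solution whose queueing delay pattern is the candidate pattern $w$.
\end{dfn}
When $w$, and hence $\pi$, is absolutely continuous, one can form the problem
\begin{align*}
  \texttt{[FLOW-LP]}\quad
  \min_{q,y\ge0}\ &\FD{Z}(q,y)\equiv Z^{\mathrm P}(q,y)-\sum_i\rho_iQ_i+\int_{\ClT}\sum_{ij}\mu_{ij}\theta_{ij}w_{ij}\dd t\\
  \text{s.t. }&\text{\eqref{eq:demand}, \eqref{eq:flow}, and } y_{ij}\le\mu_{ij}\theta_{ij}\text{ for all }(i,j)\in\ClL .
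\end{align*}
\begin{thm}[{\citealp[Theorem~3.1 and Corollary~3.1]{Sakai2025}}]
\label{thm:test}
The GQRP is equivalent to \texttt{[FLOW-LP]} having an optimal solution $(\FD{q},\FD{y})$ of value zero.
For any such solution, $[\FD{q},\FD{y},w,\pi,\rho]$ solves \texttt{[DUE-LCP]}.
\end{thm}
\noindent
The proof is in Appendix~\ref{app:test}.
This theorem is not needed for the next one.

\subsubsection{Sufficient condition for the GQRP}
Here the period $\ClT$ is taken to contain the whole peak, in the sense that
\begin{align}
  w(t^-)=w(t^+)=0. \label{eq:period}
\end{align}
The structural hypothesis of \citet{Sakai2025} is the following.
\begin{asm}
\label{asm:main}
For every link $(i,j)$ and time $t$, we have $w_{ij}(t)>0$ exactly when both $\CD{q}_i(t)>0$ and $\CD{y}_{ij}(t)>0$.
\end{asm}
It implies that travel times can rise only as much as the schedule delay cost falls.
\begin{lem}
\label{lem:compare}
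Under Assumption~\ref{asm:main}, every node $i$ and all $t,t'\in\ClT$ satisfy
\begin{align}
  \pi_i(t')-\pi_i(t)\le\max\{0,\ s(t)-s(t')\}. \label{eq:compare}
\end{align}
Consequently, $\pi$ and $w$ are Lipschitz continuous, and almost everywhere
\begin{align}
  1-\dot\pi_i\ge\min\{1,\ 1+\dot s\}>0. \label{eq:bound}
\end{align}
\end{lem}
\noindent
The proof is in Appendix~\ref{app:compare}.

The proposed equilibrium flows are
\begin{align}
  \UE{y}_{ij}\equiv(1-\dot\pi_j)\,\CD{y}_{ij},
  \qquad
  \UE{q}_i\equiv\sum_j(1-\dot\pi_j)\,\CD{y}_{ij}-(1-\dot\pi_i)\sum_k\CD{y}_{ki}. \label{eq:UE}
\end{align}
Substituting $\sum_k\CD{y}_{ki}=\sum_j\CD{y}_{ij}-\CD{q}_i$ gives
$\UE{q}_i=(1-\dot\pi_i)\CD{q}_i+\sum_j(\dot\pi_i-\dot\pi_j)\CD{y}_{ij}$.
By \eqref{eq:diff}, this is the announced identity:
\begin{align}
  \boxed{\ \UE{q}_i=(1+\dot s)\,\CD{q}_i+\sum_j\mu_{ij}\dot w_{ij}.\ } \label{eq:identity}
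\end{align}
It leads to the main theorem, whose part~(b) is Theorem~3.2 of \citet{Sakai2025}.
\begin{thm}
\label{thm:main}
Let Assumption~\ref{asm:main} hold, and suppose that
\begin{align}
  \dot s(t)<\frac{\sum_{j:\,\CD{y}_{ij}(t)>0}\mu_{ij}}{\sum_{k:\,\CD{y}_{ki}(t)>0}\mu_{ki}}-1 \label{eq:slope}
\end{align}
for all $i\in\ClN$ and $t\in\ClT$ at which the denominator is positive.
\begin{itemize}
\item[(a)] The state $[\UE{q},\UE{y},w,\pi,\rho]$ satisfies \eqref{eq:flow}--\eqref{eq:time}, and
\begin{align}
  \int_{\ClT}\UE{q}_i\dd t=Q_i+\int_{\ClT}\dot s\,\CD{q}_i\dd t\qquad\forall i\in\ClN. \label{eq:total}
\end{align}
\item[(b)] When the optimal flow of \texttt{[COST-LP-P]} is unique, the last integral is zero.
Hence the state solves \texttt{[DUE-LCP]}, and the GQRP holds.
\end{itemize}
\end{thm}
\noindent
The proof is in Appendix~\ref{app:main}.

Identity \eqref{eq:identity} also explains the slope condition.
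Queues that dissipate on the links leaving $i$ lower the demand flow of $i$, and \eqref{eq:slope} keeps that flow from becoming negative.

\section{Discussion}
\label{sec:discussion}
\subsection{Comparison with the original proof}
The proof of Theorem~\ref{thm:main} uses no quadratic program, no second LP and no evaluation of its objective.
The queueing and route choice conditions are those of the candidate multiplied by a positive number.
The separate calculation for origins with $\CD{q}_i=0$ is replaced by \eqref{eq:identity}, and the extreme cases and subcases for $\CD{q}_i>0$ are replaced by the single inequality \eqref{eq:nonneg}.

The argument also supplies three points that the original leaves open.
First, the differentiability of the candidate costs under Assumption~\ref{asm:main} is proved.
Second, demand conservation is proved.
The original calculation discards $\int_{\ClT}\dot\pi_j\CD{y}_{ij}\dd t$ on each link, which Assumption~\ref{asm:main} alone does not justify: this integral equals $3$ on link $(2,3)$ in Section~\ref{sec:nonunique}.
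Third, the original proof of Theorem~\ref{thm:test} takes consistency from a lemma whose proof uses Assumption~\ref{asm:main}, whereas here consistency follows from the feasibility of \texttt{[FLOW-LP]}.

\subsection{Premises of the theorem}
Two premises of Theorem~\ref{thm:main} belong to the setting of \citet{Sakai2025} but do not appear in their displayed statement.
Uniqueness of the LP flow is declared in the opening paragraph of their Section~3.3.2, and a footnote in that section treats it as a consequence of Assumption~\ref{asm:main}.
A sufficiently long period, \eqref{eq:period}, is implicit there and is made explicit for corridors by \citet[Section~2.1]{Sakai2026}.
The next section shows that the statement becomes false if either premise is deleted.

Both premises serve only demand conservation.
Without them, the proof of part~(a) still shows that \eqref{eq:UE} is an equilibrium flow for the candidate costs if and only if
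\[
  \int_{\ClT}\dot s\,\CD{q}_i\dd t+\sum_j\mu_{ij}\bigl(w_{ij}(t^+)-w_{ij}(t^-)\bigr)=0\qquad\forall i\in\ClN .
\]
Moreover, uniqueness is used only to show that $\CD{q}(t)$ is a function of $s(t)$.
Part~(b) therefore holds for every candidate with that property.

\section{Examples}
\label{sec:examples}
These examples concern only the scope of Theorem~\ref{thm:main} and play no part in its proof.

\subsection{Non-unique LP flow}
\label{sec:nonunique}
Let $\ClT=[-30,5]$, $s(t)=\max\{-t/2,\,3t\}$ and $(Q_1,Q_2,Q_3,Q_4)=(28,28,36,524)$, with the following links.
\begin{center}
\begin{tabular}{c|cccccc}
 link & $(1,2)$ & $(2,3)$ & $(2,4)$ & $(2,d)$ & $(3,d)$ & $(4,d)$\\ \hline
 $\mu_{ij}$ & 1 & 1 & 5 & 5 & 2 & 25\\
 $c_{ij}$ & 1 & 1 & 1 & 5 & 1 & 1
\end{tabular}
\end{center}
Write $I_k\equiv\{t: s(t)<3k\}=(-6k,k)$, and let $\ind$ denote an indicator function.
Set
\begin{align*}
  &\CD{q}_1=\CD{y}_{12}=\ind_{I_4},\qquad
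   \CD{y}_{23}=\ind_{(-24,-12]},\qquad
   \CD{y}_{24}=\ind_{[2,4)},\\
  &\CD{q}_2=4\cdot\ind_{I_1},\qquad
   \CD{y}_{2d}=\ind_{I_2}+\CD{q}_2,\\
  &\CD{q}_j=(\mu_{jd}-\CD{y}_{2j})\ind_{I_3},\qquad
   \CD{y}_{jd}=\CD{y}_{2j}+\CD{q}_j\qquad(j=3,4).
\end{align*}
Outside $I_2$, the users of origin $1$ thus travel through node $3$ when early and through node $4$ when late.
Take $\rho=(15,8,10,10)$, $w_{23}=w_{24}=0$, and the remaining costs from Table~\ref{tab:cost}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|ccc|c}
 range of $s$ & $\pi_1$ & $\pi_2$ & $\pi_3=\pi_4$ & $w_{12}$ & $w_{2d}$ & $w_{3d}=w_{4d}$ & $\{i:\CD{q}_i>0\}$\\ \hline
 $[0,3)$ & $15-s$ & $8-s$ & $10-s$ & $6$ & $3-s$ & $9-s$ & $1,2,3,4$\\
 $[3,6)$ & $15-s$ & $5$ & $10-s$ & $9-s$ & $0$ & $9-s$ & $1,3,4$\\
 $[6,9)$ & $15-s$ & $11-s$ & $10-s$ & $3$ & $0$ & $9-s$ & $1,3,4$\\
 $[9,12)$ & $15-s$ & $2$ & $1$ & $12-s$ & $0$ & $0$ & $1$\\
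 $[12,15]$ & $3$ & $2$ & $1$ & $0$ & $0$ & $0$ & none
\end{tabular}
\caption{Candidate cost pattern in the four-origin network}
\label{tab:cost}
\end{table}

Substitution in each row confirms \texttt{[COST-LCP]}, Assumption~\ref{asm:main} and \eqref{eq:period}.
Condition \eqref{eq:slope} also holds: its right-hand side is at least $0$ for $t<0$ and equals $4$ for $t\ge0$.

Nevertheless, the GQRP fails.
Suppose that $(q,y)$ is an equilibrium flow with these delays.
The least cost for origin $3$ is $10$, attained only on the closure of $I_3$, and \eqref{eq:queue} gives $y_{3d}=2$ on $I_3$.
Hence
\[
  \int_{I_3}y_{23}\dd t=2\cdot21-Q_3=6 .
\]
On the other hand, $y_{23}\le\mu_{23}\theta_{23}=1/2$ on $(-18,-12)$.
On $(-12,2)$ we have $\lambda_{23}>0$, so $y_{23}=0$.
On $(2,3)$ we have $y_{23}\le y_{3d}=2$.
The integral is therefore at most $3+0+2=5$, a contradiction.

\subsection{Truncated period}
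Let $\ClT=[-3,0]$ and $s(t)=-t/2$.
Take two links $(2,1)$ and $(1,d)$ with capacities $1$ and $2$, and let $(Q_1,Q_2)=(1,2)$.
The unique LP flow has $\CD{q}_1=\ind_{(-1,0]}$ and $\CD{q}_2=\ind_{(-2,0]}$, with delays
$w_{1d}=\max\{0,1+t\}/2$ and $w_{21}=\max\{0,2+t\}/2-w_{1d}$.
Assumption~\ref{asm:main} and \eqref{eq:slope} hold, but \eqref{eq:period} does not.
Formula \eqref{eq:UE} gives $\int_{\ClT}\UE{q}_2\dd t=3/2\ne Q_2$.

\section{Conclusion}
\label{sec:conclusion}
This study derived the queue replacement theorem from differentiated complementary slackness, a comparison of travel times at two instants, and an averaging over times of equal schedule delay cost.
The derivation also located the only step that needs a unique LP flow.
Identity \eqref{eq:identity} holds for any candidate with absolutely continuous costs, so it may help in seeking sufficient conditions for the GQRP beyond Assumption~\ref{asm:main}.

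\appendix
\section{Proofs of Lemma and Theorems}

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}
\begin{proof}
Follow a route from $i$ that is shortest at time $t$, and stop at the first node $k$ (possibly $i$) such that $k=d$ or $\CD{q}_k(t')>0$.
Let $\ell$ be the free flow time of the part traversed.
By Assumption~\ref{asm:main}, this part has no queue at time $t'$, so
\[
  \pi_i(t')-\pi_k(t')\le\ell\le\pi_i(t)-\pi_k(t).
\]
Thus $\pi_i(t')-\pi_i(t)\le\pi_k(t')-\pi_k(t)$.
The right-hand side is $0$ if $k=d$.
Otherwise it is at most $s(t)-s(t')$, because $\sigma_k(t')=0\le\sigma_k(t)$.
This proves \eqref{eq:compare}.

Since $t$ and $t'$ are arbitrary, $\pi$ is Lipschitz continuous, and letting $t'\downarrow t$ in the difference quotient gives \eqref{eq:bound}.
A queued link carries flow by \eqref{eq:capacity}, so \eqref{eq:route} gives $w_{ij}=\max\{0,\pi_i-\pi_j-c_{ij}\}$, which is Lipschitz continuous as well.
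\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}[Proof of (a)]
By Lemma~\ref{lem:compare}, the relations \eqref{eq:diff}, \eqref{eq:theta}, \eqref{eq:bound} and \eqref{eq:identity} hold almost everywhere.

Flow conservation is built into \eqref{eq:UE}, and consistency follows from \eqref{eq:bound}.
By \eqref{eq:theta} and \eqref{eq:bound}, we have $\theta_{ij}>0$ and $\UE{y}_{ij}=\theta_{ij}\CD{y}_{ij}$.
Multiplying $\CD{y}_{ij}$ in \eqref{eq:route} and $\mu_{ij}-\CD{y}_{ij}$ in \eqref{eq:capacity} by $\theta_{ij}$ therefore gives the route choice and queueing conditions.

Next consider departure time choice.
If $\CD{q}_i=0$, then every link leaving $i$ has $w_{ij}=0$ by Assumption~\ref{asm:main}.
This is a minimum of $w_{ij}$, so $\dot w_{ij}=0$, and \eqref{eq:identity} gives $\UE{q}_i=0$.
If $\CD{q}_i>0$, then $\sigma_i=0$ and $\dot\pi_i=-\dot s$, and \eqref{eq:UE} and \eqref{eq:bound} give
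\begin{align}
  \UE{q}_i
  &\ge\min\{1,1+\dot s\}\sum_j\CD{y}_{ij}-(1+\dot s)\sum_k\CD{y}_{ki}\notag\\
  &=\min\Bigl\{\sum_j\CD{y}_{ij}-(1+\dot s)\sum_k\CD{y}_{ki},\ \ (1+\dot s)\,\CD{q}_i\Bigr\}\ \ge\ 0. \label{eq:nonneg}
\end{align}
The last step is \eqref{eq:slope}, since $\CD{y}_{ki}\le\mu_{ki}$ and the used links leaving $i$ are queued, hence saturated.
Thus \eqref{eq:time} holds.

Finally, integrating \eqref{eq:identity} and using \eqref{eq:period} gives \eqref{eq:total}.
\end{proof}

\begin{proof}[Proof of (b)]
Average $(\CD{q},\CD{y})$ over times of equal schedule delay cost.
That is, take its conditional expectation given $s(t)$, with $t$ uniform on $\ClT$.
This operation is linear and preserves constant bounds, integrals, and integrals against $s$.
It therefore preserves the constraints and the objective value of \texttt{[COST-LP-P]}.
By uniqueness, the flow equals its average, so $\CD{q}_i(t)=f_i(s(t))$ almost everywhere for a bounded Borel function $f_i$.

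By \eqref{eq:period}, $\pi_i$ is smallest at $t^-$ and $t^+$.
A time whose schedule delay cost exceeds that of either endpoint thus has $\sigma_i>0$ and $\CD{q}_i=0$.
We may therefore take $f_i(u)=0$ for $u>\min\{s(t^-),s(t^+)\}$.
Substituting $u=s(t)$ on each monotone branch of $s$ gives
\[
  \int_{\ClT}\dot s\,\CD{q}_i\dd t=\int_{s(t^-)}^{s(t^+)}f_i(u)\dd u=0 .
\]
With part~(a), all six equilibrium conditions hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
\label{app:test}
\begin{proof}
By \eqref{eq:duality}, every feasible $(q,y)$ of \texttt{[FLOW-LP]} satisfies
\[
  \FD{Z}(q,y)=\int_{\ClT}\Bigl(\sum_i\sigma_iq_i+\sum_{ij}\lambda_{ij}y_{ij}+\sum_{ij}w_{ij}(\mu_{ij}\theta_{ij}-y_{ij})\Bigr)\dd t .
\]
All terms are nonnegative.
So $\FD{Z}\ge0$, with equality exactly when \eqref{eq:queue}, \eqref{eq:route} and \eqref{eq:time} hold.

Feasibility forces $\theta\ge0$, and this implies consistency as follows.
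If $\CD{q}_i>0$, then $\dot\pi_i=-\dot s<1$.
If $\CD{q}_i=0$, then by \eqref{eq:flow} the candidate uses some link entering $i$ or leaves some link out of $i$ unused.
On that link $\theta=1-\dot\pi_i$ by \eqref{eq:theta}, so $\dot\pi_i\le1$.
Hence a feasible flow of value zero, together with the candidate costs, solves \texttt{[DUE-LCP]}.

Conversely, take an equilibrium with delays $w$.
Its earliest travel times are $\pi$, so its flow is feasible for \texttt{[FLOW-LP]}.
If $Q_i>0$, its cost for origin $i$ is $\min_t\{\pi_i(t)+s(t)\}=\rho_i$, and if $Q_i=0$, its demand flow at $i$ vanishes.
Every term in the integral is then zero, so the flow is optimal with value zero.
\end{proof}

\end{document}
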